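# Curiosity Where It Counts: Self-Consistent Learning and Rate-Optimal Regret with Active Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

An active inference (AIF) agent scores each query by its expected cost and by the information it carries about a latent parameter. Li et al. (2026) bound the regret of this rule under a Gaussian process prior. Their bound grows with the information gain of the whole domain, and their curiosity condition can force it to be linear in the horizon $T$. We construct a latent parameter for which the same rule, with curiosity proportional to $\sqrt t$, has expected cumulative regret $O(\sqrt T)$, with no logarithmic factor. The result holds in every dimension, for the squared exponential kernel and for Matérn kernels of every smoothness $\nu>0$. We also prove a matching lower bound for all policies, so the optimal Bayesian regret is $\Theta(\sqrt T)$ for each of these priors. The best earlier expected bounds, over all algorithms, were $O(\sqrt T\log\log T)$ for the squared exponential kernel and $O(\sqrt{T\log T}\log\log T)$ for Matérn kernels with $\nu>2$.

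## 1. Introduction

An agent that optimizes an unknown function pays for what it learns. Active inference (Friston et al., 2017) sets the price through a *curiosity coefficient* $\beta_t$, which multiplies the information gained about a latent parameter $s$. For a Gaussian process (GP) prior, Li et al. (2026, Theorem 6.1) give a high-probability regret bound of order

$$\bar\beta_T\rho_T+L\sqrt{T\rho_T\log T}+\sum_{t\le T}B_t. \tag{1}$$

Here $\bar\beta_T=\max_{t\le T}\beta_t$, $\rho_T$ is the maximum information gain, $L$ is the Lipschitz constant of the regret function, and $B_t$ is the error in the agent's estimate of that function.

This bound has two weaknesses. For Matérn kernels, $\rho_T$ grows polynomially in $T$. The bound also assumes *sufficient curiosity*, under which the weighted information of each query is at least its expected cost. Suppose the cost of an outcome $y$ is its shortfall $(f^*-y)_+$ from the optimum, and the noise has variance $\sigma^2$. The agent's expected cost is then at least $\sigma/\sqrt{2\pi}-B_t$ in round $t$. The first and last terms of (1) therefore sum to at least $\sigma T/\sqrt{2\pi}$.

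We are led to the following question:

> What is the smallest expected regret that any policy can achieve under a GP prior, and can the AIF rule achieve it?

We answer both parts, up to constant factors, for the Matérn and squared exponential (SE) priors. There are three results.

First, Theorem 5.1 shows that AIF **learns the objective** to within a fixed fraction of each point's suboptimality, plus a uniform error of expected order $T^{-1/2}$.

Second, our main result, Theorem 6.1, gives **expected regret** $O(\sqrt T+\sum_tB_t)$. It needs no sufficient curiosity condition and does not involve $\rho_T$.

Third, Theorem 6.2 gives a **matching lower bound** of $\Omega(\sqrt T)$ for every policy, including under the rough priors with $\nu\le2$.

The improvement comes from the choice of $s$. Our agent is curious only about a blurred description of the near-optimal part of the objective.

## 2. Preliminaries

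### 2.1 Bayesian Optimization

**Surrogate model.** Let $\mathcal X\subseteq[0,1]^d$ be nonempty and compact. The objective $f$ is a continuous, centered, stationary GP on $\mathbb R^d$ with covariance $k$ and $k(0)=1$. For a fixed $\vartheta>0$, the kernel is one of the following:

- *Matérn*, with spectral density proportional to $(\vartheta+|\omega|^2)^{-\nu-d/2}$ for some $\nu>0$;
- *SE*, with $k(x)=e^{-\vartheta|x|^2}$. For this kernel we set $\nu:=4d+2$ throughout.

A query $x_t\in\mathcal X$ returns $y_t=f(x_t)+\xi_t$, where the $\xi_t\sim\mathcal N(0,\sigma^2)$ are independent and $\sigma>0$. We write $\mathcal D_t$ for the data after $t$ rounds, and $\mu_t,\sigma_t$ for the posterior mean and standard deviation. The *gap* of $x$ is $\Delta(x)=f^*-f(x)$, where $f^*=\max_{\mathcal X}f$.

**Known upper bounds.** The analysis of Srinivas et al. (2010) yields regret $\tilde O(\sqrt{T\rho_T})$. For Matérn kernels this is $\tilde O(T^{(\nu+d)/(2\nu+d)})$ (Vakili et al., 2021). For smooth priors, Scarlett (2018), Iwazaki (2025), and Takeno and Iwazaki (2026) obtain $\tilde O(\sqrt T)$ on an event of high prior probability. Iwazaki leaves the expected regret and weaker smoothness as open problems.

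The closest result is due to Zheng (2026). It bounds the expected number of cells of side $\sqrt\delta$ that contain a $\delta$-optimal point, and derives the expected regret bounds below. We follow the same plan of counting near-optimal cells under the prior, with different cells and a different algorithm.

| Prior on $[0,1]^d$ | Zheng (2026) | This paper |
|---|---|---|
| SE | $O(\sqrt T\log\log T)$ | $\Theta(\sqrt T)$ |
| Matérn, $\nu>2$ | $O(\sqrt{T\log T}\log\log T)$ | $\Theta(\sqrt T)$ |
| Matérn, $0<\nu\le2$ | not covered | $\Theta(\sqrt T)$ |

**Known lower bounds.** For smooth priors, $\Omega(\sqrt T)$ bounds appear in Scarlett (2018), Shekhar and Javidi (2021), and Zheng (2026). For one-dimensional Brownian motion, Wang et al. (2022) place the regret between the orders $\sqrt{T/\log T}$ and $\sqrt T\log T$.

### 2.2 Information-Directed Design

Trading regret against mutual information is the principle of information-directed sampling (Russo and Van Roy, 2014). Hao and Lattimore (2022) study its additive form, which has the same shape as the AIF rule. The idea of learning a compressed target in place of the whole environment comes from Dong and Van Roy (2018), Arumugam and Van Roy (2021), and Russo and Van Roy (2022). In tabular decision processes, Kandemir and Çelikok (2026) obtain regret bounds for AIF by taking a square root of the information term. We keep that term linear and design its target.

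## 3. Active Inference with a Graded Latent Parameter

The AIF acquisition function, as stated by Li et al. (2026), is

$$\alpha_t(x)=\beta_tI_t(x)-\mathbb E[h_t(f(x)+\xi_t)\mid\mathcal D_{t-1}]. \tag{2}$$

Here $h_t$ is an energy function, and $I_t(x)$ is the mutual information between $s$ and $f(x)+\xi_t$ under the posterior given $\mathcal D_{t-1}$. We now specify $s$.

**Cells.** Let $\mathcal Q_j$ be the set of closed dyadic subcubes of $[0,1]^d$ that have side $2^{-j}$ and meet $\mathcal X$. Put $\eta_j=2^{-j\nu}$ and $\Delta(Q)=\min_{Q\cap\mathcal X}\Delta$.

Let $P_Q$ denote interpolation by polynomials of degree at most $n=\lfloor\nu\rfloor$, at a fixed unisolvent set of nodes rescaled from $[0,1]^d$ to $Q$. The restrictions of these polynomials to $Q\cap\mathcal X$ form a vector space $\mathcal P_Q$ of dimension at most $m=\binom{n+d}{d}$.

**Scales.** Put $\epsilon=T^{-1/2}$ and $\kappa=\min\{1/24,\nu/(8d)\}$. For $i\ge0$, define a tolerance, a relative precision and a weight by

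$$\tau_i=2^i\epsilon,\qquad \delta_i=2^{-\kappa i},\qquad w_i=(1-2^{-1/4})\,2^{-i/4}.$$

Let $j_i$ be the least $j\ge0$ with $\eta_j\le\delta_i\tau_i$.

**Definition 3.1 (Graded Latent Parameter).** Let $\mathcal S_i=\{Q\in\mathcal Q_{j_i}:\Delta(Q)\le\tau_i\}$. Given $f$, draw independently for each $Q\in\mathcal S_i$ a uniform element $U_Q$ of the convex body

$$\{g\in\mathcal P_Q:\ |g|\le\delta_i(\Delta+\tau_i)\text{ on }Q\cap\mathcal X\}.$$

Put $\tilde f_Q=P_Qf+U_Q\in\mathcal P_Q$ and $s_i=(\mathcal S_i,(\tilde f_Q)_{Q\in\mathcal S_i})$. The graded latent parameter is $s=(\iota,s_\iota)$, where $\iota$ is an independent index with $\mathbb P(\iota=i)=w_i$.

Thus $s_i$ lists the $\tau_i$-optimal cells and gives a blurred polynomial picture of $f$ on each. The agent knows the joint law of $(f,s)$ but never observes $s$.

## 4. Performance Evaluation in Learning and Optimization

We measure learning by the error of $\mu_T$, and optimization by cumulative regret.

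**Definition 4.1 (Monotone Regret Function).** A function $r:\mathbb R\to\mathbb R$, which may depend on $f$, is a monotone regret function with constants $0<\ell\le L$ if it is nonincreasing and $L$-Lipschitz, $r(f^*)=0$, and

$$r(y)-r(y')\ge\ell(y'-y)\qquad\text{for }y\le y'\le f^*.$$

The cumulative regret is $R_T=\sum_{t\le T}r(f(x_t))$.

Both $r(y)=f^*-y$ and $r(y)=(f^*-y)_+$ give the usual regret $\sum_t\Delta(x_t)$.

**Definition 4.2 (Aligned Energy Function).** A Borel function $h_t$ determined by $\mathcal D_{t-1}$ is $B_t$-aligned, for a number $B_t\ge0$, if some possibly random $c_t\in\mathbb R$ satisfies $|h_t(y)-r(y)-c_t|\le B_t$ for all $y$.

Below, $C$ and $c$ denote positive constants that may change from line to line. They depend only on $d,k,\sigma,\ell,L$ and $\beta_1$.

## 5. Self-Consistent Learning

We begin with what the agent knows after $T$ rounds.

**Theorem 5.1 (Graded Consistency in AIF).** *Let $s$ be the graded latent parameter. For each $t\le T$, let $x_t$ be a measurable function of $\mathcal D_{t-1}$ with $\alpha_t(x_t)\ge\sup_{\mathcal X}\alpha_t-t^{-1/2}$. Assume:*

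- *(i) **Monotone task.** $r$ is a monotone regret function.*
- *(ii) **Heuristic alignment.** Each $h_t$ is $B_t$-aligned.*
- *(iii) **Square-root curiosity.** $\beta_t=\beta_1\sqrt t$ for a fixed $\beta_1>0$.*

*Let $\hat x_T$ maximize $\mu_T$ over $\mathcal X$. Then*

$$\mathbb E\sup_{x\in\mathcal X}\Big(|f(x)-\mu_T(x)|-\tfrac23\Delta(x)\Big)_++\mathbb E\,\Delta(\hat x_T)\le C\Big(\frac1{\sqrt T}+\frac1T\sum_{t\le T}B_t\Big).$$

*Proof.* See Appendix A.

### 5.1 Interpretation of Assumptions

- **Monotone task** says that larger outcomes are better. This class is narrower than the Lipschitz class of Li et al. Some restriction is needed for sublinear regret, since that class contains $r\equiv1$.
- **Heuristic alignment** is weaker than their condition of the same name, because the offset $c_t$ is free. The energy $h_t(y)=-y$ has $B_t=0$ for $r(y)=f^*-y$ and requires no knowledge of $f^*$.
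- **Square-root curiosity** is a schedule fixed in advance. Nothing has to be checked during the run.

### 5.2 Interpretation of Convergence Rate

The guarantee concerns the final posterior and is uniform over the domain. When $B_t=0$, values near the optimum are learned to accuracy $O(T^{-1/2})$. Values elsewhere are learned well enough to reject those points.

## 6. Rate-Optimal Optimization

We now turn to the cost of acquiring this knowledge.

**Theorem 6.1 (Cumulative Regret Bound in AIF).** *Under the hypotheses of Theorem 5.1, for every $T\ge1$,*

$$\mathbb E\,R_T\le C\Big(\sqrt T+\sum_{t\le T}B_t\Big).$$

*In particular, maximizing $\mu_{t-1}(x)+\sqrt t\,I_t(x)$ gives $\mathbb E\sum_{t\le T}\Delta(x_t)\le C\sqrt T$.*

*Proof.* See Appendix A.

**Theorem 6.2 (Matching Lower Bound).** *Let $\mathcal X=[0,1]^d$. For each kernel of Section 2.1, every policy, possibly randomized, satisfies*

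$$\mathbb E\sum_{t\le T}\Delta(x_t)\ge c\sqrt T\qquad\text{for all }T\ge1.$$

*Proof.* See Appendix B.

### 6.1 Interpretation of Cumulative Regret Bound

Dimension and smoothness affect only the constant. Three facts explain this.

- **Few cells compete.** On a cell of side $2^{-j}$, the objective is a polynomial up to an error of order $\eta_j$. The number of $\eta_j$-optimal cells has a bounded second moment, however rough the prior is (Lemma A.2).
- **Curiosity controls uncertainty.** A plausible point with a large posterior variance is informative about $s$. The information at the chosen query therefore bounds the uncertainty at every other point, relative to that point's gap (Lemmas A.3 and A.4).
- **Little information remains.** Once the uncertainty is of order $a$, only $O(\log(e+a\sqrt T))$ nats about $s$ are left to learn (Lemma A.5). Most information is thus acquired early, while $\beta_t$ is small. This removes the last logarithm.

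### 6.2 Practical Usability and Implications

- **Curiosity scheduling.** Every fixed $\beta_1>0$ gives the optimal order. The horizon enters only through $s$. If it is unknown, restarting on horizons $1,2,4,\dots$ preserves Theorem 6.1.
- **Constrained domains.** The constant in Theorem 6.1 is the same for all compact $\mathcal X\subseteq[0,1]^d$, including arbitrarily fine grids.

## 7. Conclusion and Limitation

The optimal Bayesian regret on the cube is $\Theta(\sqrt T)$ for all Matérn and SE priors, and the AIF rule attains it with a suitable latent parameter.

The upper bound concerns this parameter and monotone tasks, whereas (1) is stated for general parameters, bounded kernels and Lipschitz tasks. It holds in expectation, and we prove no tail bound beyond Markov's inequality. The prior must be correctly specified, and the constants may grow quickly with $d$ and $\nu$. We give no efficient method for evaluating $I_t$ and report no experiments.

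## References

- Adler, R. and Taylor, J. (2007). *Random Fields and Geometry.* Springer.
- Arumugam, D. and Van Roy, B. (2021). Deciding what to learn: a rate-distortion approach. *ICML*.
- Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*
- Bogachev, V. (1998). *Gaussian Measures.* AMS.
- Dong, S. and Van Roy, B. (2018). An information-theoretic analysis for Thompson sampling with many actions. *NeurIPS*.
- Friston, K., FitzGerald, T., Rigoli, F., Schwartenbeck, P. and Pezzulo, G. (2017). Active inference: a process theory. *Neural Computation*.
- Hao, B. and Lattimore, T. (2022). Regret bounds for information-directed reinforcement learning. arXiv:2206.04640.
- Iwazaki, S. (2025). Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. arXiv:2506.01393.
- Kandemir, M. and Çelikok, M. M. (2026). What information buys in active inference. arXiv:2610.19046.
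- Li, Y., Parashar, A., Zhou, E. and Fan, C. (2026). Curiosity is knowledge: self-consistent learning and no-regret optimization with active inference. arXiv:2602.06029.
- Molchan, G. (1999). Maximum of a fractional Brownian motion: probabilities of small values. *Comm. Math. Phys.*
- Molchan, G. (2018). Fractional Brownian motion with multivariate time in a large convex area: persistence exponents. arXiv:1803.01702.
- Mönch, C. (2026). Local structure at the maximum and sharp persistence asymptotics of rough fractional Brownian motion. arXiv:2607.21374.
- Russo, D. and Van Roy, B. (2014). Learning to optimize via information-directed sampling. arXiv:1403.5556.
- Russo, D. and Van Roy, B. (2022). Satisficing in time-sensitive bandit learning. *Math. Oper. Res.*
- Scarlett, J. (2018). Tight regret bounds for Bayesian optimization in one dimension. arXiv:1805.11792.
- Shekhar, S. and Javidi, T. (2021). Significance of gradient information in Bayesian optimization. *AISTATS*.
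- Srinivas, N., Krause, A., Kakade, S. and Seeger, M. (2010). Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*.
- Takeno, S. and Iwazaki, S. (2026). On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276.
- Vakili, S., Khezeli, K. and Picheny, V. (2021). On information gain and regret bounds in Gaussian process bandits. *AISTATS*.
- Wang, Z., Tan, V. Y. F. and Scarlett, J. (2022). Tight regret bounds for noisy optimization of a Brownian motion. arXiv:2001.09327.
- Zheng, Y. (2026). Posterior-width UCB: nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358.

## Appendix A. Proofs of Theorems 5.1 and 6.1

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, with norm $\|\cdot\|_k$. We use two standard results (Bogachev, 1998; Adler and Taylor, 2007).

**Cameron–Martin formula.** Let $W$ be centered and jointly Gaussian with $f$, and put $\phi=\operatorname{Cov}(W,f(\cdot))$. For measurable $F\ge0$,

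$$\mathbb EF(f+\phi)=\mathbb E\big[F(f)e^{W-\operatorname{Var}(W)/2}\big].$$

Every $\phi\in\mathcal H$ arises in this way with $\operatorname{Var}W=\|\phi\|_k^2$. By Cauchy–Schwarz,

$$\mathbb EF(f+\phi)\le e^{\|\phi\|_k^2/2}\,\big(\mathbb EF(f)\big)^{1/2}\big(\mathbb EF(f+2\phi)\big)^{1/2}. \tag{3}$$

**Borell–TIS inequality.** Let $Z$ be the supremum of the absolute value of a continuous centered GP on a compact set, with variances at most $v^2$. Then $\mathbb P(Z>\mathbb EZ+zv)\le e^{-z^2/2}$ for $z\ge0$.

For Matérn kernels, $\|\phi\|_k^2$ is comparable to $\int|\hat\phi(\omega)|^2(1+|\omega|^2)^{\nu+d/2}d\omega$. A change of variables gives, for $\psi\in C_c^\infty$, $z\in\mathbb R^d$ and $0<b\le1$,

$$\|b^\nu\psi((\cdot-z)/b)\|_k\le C_\psi. \tag{4}$$

For a cube $Q$, let $Q^+$ be the concentric closed cube with three times the side.

### A.1 Geometry of the prior

Split the spectral density over $\{|\omega|\le1\}$ and the shells $\{2^{l-1}<|\omega|\le2^l\}$, $l\ge1$. This writes $f=\sum_{l\ge0}f_l$ with independent smooth stationary fields $f_l$. For a multi-index $a$, put $W_{l,a}=2^{l(\nu-|a|)}\partial^af_l$. Integrating the spectral density shows that $\operatorname{Var}W_{l,a}(x)\le C_a$ for both kernel families.

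On the unit cube, the Sobolev inequality gives $\sup|g|\le C\sum_{|b|\le d}\int|\partial^bg|$. Rescale it and apply Jensen's inequality. If $B$ is a union of cubes of side $2^{-l}$ and $q\ge1$, we obtain

$$\sup_B|W_{l,a}|^q\le C_q\sum_{|b|\le d}2^{ld}\int_B|W_{l,a+b}|^q. \tag{5}$$

**Lemma A.1 (Local approximation).** *For $Q\in\mathcal Q_j$ and $t\ge0$,*

$$\mathbb E\Big[\sup_Q|(f-\mu_t)-P_Q(f-\mu_t)|\,\Big|\,\mathcal D_t\Big]\le C\eta_j.$$

*If $\nu>2$, then $f$ is $C^2$ and $\mathbb E\sup_{[0,1]^d}\|\nabla^2f\|<\infty$.*

*Proof.* By (5),

$$\mathbb E\sup_Q|\partial^af_l|\le C_{a,q}\,2^{l(|a|-\nu)}\,2^{(l-j)_+d/q}.$$

For $\nu>2$, $j=0$, $|a|\le2$ and large $q$, this is summable in $l$. That proves the second claim.

The operators $P_Q$ are uniformly bounded on $C(Q)$ and fix polynomials of degree at most $n$. So $\sup_Q|g-P_Qg|$ is at most $C\sup_Q|g|$, and also at most $C2^{-j(n+1)}\sup_Q\|\nabla^{n+1}g\|$. Taking $q>d/\nu$ and using $n+1>\nu$,

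$$\mathbb E\sup_Q|f-P_Qf|\le C\sum_{l\le j}2^{-j(n+1)}2^{l(n+1-\nu)}+C\sum_{l>j}2^{-l\nu}2^{(l-j)d/q}\le C\eta_j.$$

Given $\mathcal D_t$, the process $f-\mu_t$ has the law of the posterior error for the fixed design $x_1,\dots,x_t$. For a fixed design, $f$ is the sum of that error and an independent centered process. Jensen's inequality therefore transfers the bound from $f$ to the error. ∎

Let $N_j(\tau)=\#\{Q\in\mathcal Q_j:\Delta(Q)\le\tau\}$. Comparing near-maxima with maxima through a Gaussian shift is a device from persistence theory (Molchan, 1999, 2018), where it typically loses a subpolynomial factor. See Mönch (2026) for sharp asymptotics in the case of rough fractional Brownian motion. The next proof avoids the loss by a recursion over scales.

**Lemma A.2 (Few near-optimal cells).** *For $\tau\ge\eta_j$, we have $\big(\mathbb EN_j(\tau)^2\big)^{1/2}\le C(\tau/\eta_j)^{d/\nu}$.*

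*Proof.* We first treat $\tau=\eta_j$.

*Matérn kernel.* Fix a smooth $\psi$ with $0\le\psi\le1$, equal to $1$ on $[-\frac12,\frac12]^d$ and supported in $(-\frac32,\frac32)^d$. For $Q\in\mathcal Q_j$ with center $z$, put $\phi_Q=2\eta_j\psi(2^j(\cdot-z))$. By (4), $\|\phi_Q\|_k\le C$.

Write $N_j(\tau;g)$ for the count formed from a continuous function $g$ in place of $f$. For $q\in\{1,2\}$, define

$$F_Q(g)=\mathbf 1\{\text{all maximizers of }g\text{ on }\mathcal X\text{ lie in }Q^+\}\,N_j(3\eta_j;g)^{q-1}.$$

Put $N'=N_j(7\eta_j)$. Adding $\phi_Q$ changes every gap by at most $2\eta_j$. We make three observations.

1. If $\Delta(Q)\le\eta_j$, then $f+\phi_Q$ exceeds $f^*$ somewhere on $Q\cap\mathcal X$, while it equals $f$ outside $Q^+$. Hence $N_j(\eta_j)^q\le\sum_QF_Q(f+\phi_Q)$.
2. A point lies in at most $4^d$ of the cubes $Q^+$. Hence $\sum_QF_Q(f)\le4^d(N')^{q-1}$.
3. If $F_Q(f+2\phi_Q)>0$, then $Q^+$ contains a point with $\Delta\le4\eta_j$. At most $5^dN'$ cells have this property. Also $N_j(3\eta_j;f+2\phi_Q)\le N'$. Hence $\sum_QF_Q(f+2\phi_Q)\le5^d(N')^q$.

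Let $M_q(j)=\mathbb EN_j(\eta_j)^q$, with $M_0\equiv1$. Fix an integer $b$ with $2^{b\nu}\ge7$. For $j\ge b$ we have $N'\le2^{bd}N_{j-b}(\eta_{j-b})$. Summing (3) over $Q$ and applying Cauchy–Schwarz gives

$$M_q(j)\le C\,M_{q-1}(j-b)^{1/2}\,M_q(j-b)^{1/2}.$$

For $j<b$, we have $M_q(j)\le2^{bdq}$. A sequence satisfying $M(j)\le C\sqrt{M(j-b)}$ never exceeds the larger of $C^2$ and its initial values. So $M_1$ is bounded, and then so is $M_2$.

*SE kernel.* Take $Q,Q'\in\mathcal Q_j$ at distance at least $\sqrt d\,2^{-j}$, and let $z$ be the center of $Q$. Then

$$\min_Qk(\cdot-z)-\max_{Q'}k(\cdot-z)\ge c\,4^{-j}.$$

Write $f=g+f(z)k(\cdot-z)$, with $g$ independent of $f(z)\sim\mathcal N(0,1)$. For fixed $g$, the difference $\max_{Q\cap\mathcal X}f-\max_{Q'\cap\mathcal X}f$ increases in $f(z)$ at rate at least $c4^{-j}$. Both cells are therefore $\eta_j$-optimal with probability at most $C4^j\eta_j$.

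If this happens for no such pair, then $N_j(\eta_j)\le C$. There are at most $2^{2jd}$ pairs, and always $N_j\le2^{jd}$. Since $\nu=4d+2$, we get $\mathbb EN_j(\eta_j)^2\le C+C2^{4jd}4^j\eta_j\le C$.

*General $\tau$.* If $\tau\le1$, take the largest $l\le j$ with $\eta_l\ge\tau$ and use $N_j(\tau)\le2^{(j-l)d}N_l(\eta_l)$. If $\tau>1$, use $N_j\le2^{jd}$. ∎

From now on, $p=1+d/\nu$. Summing Lemma A.2 over dyadic ranges of the gap gives

$$\mathbb E\sum_{Q\in\mathcal Q_j}(1+\Delta(Q)/\tau)^{-p}\le C(\tau/\eta_j)^{d/\nu}\qquad(\tau\ge\eta_j). \tag{6}$$

Either $j_i=0$ and there is a single cell, or $\tau_i/\eta_{j_i}\le2^\nu/\delta_i$. Since $\kappa d/\nu\le1/8$, in both cases

$$\big(\mathbb E|\mathcal S_i|^2\big)^{1/2}+\mathbb E\sum_{Q\in\mathcal Q_{j_i}}(1+\Delta(Q)/\tau_i)^{-p}\le C2^{i/8}. \tag{7}$$

### A.2 One round of AIF

Fix $t\le T$, and let $\mathbb E_t$ denote expectation given $\mathcal D_{t-1}$. Write

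$$\mu=\mu_{t-1},\qquad f^\circ=f-\mu,\qquad u(x)=\mathbb E_t\Delta(x),\qquad u_*=\min_{\mathcal X}u.$$

Put $K_i=\{x\in\mathcal X:u(x)\le\tau_i/2\}$. By Markov's inequality, a cell of $\mathcal Q_{j_i}$ that meets $K_i$ belongs to $\mathcal S_i$ with posterior probability at least $1/2$.

All estimates are expressed through the bounded, $\mathcal D_{t-1}$-measurable quantity

$$a_t=\beta_tI_t(x_t)+4B_t+\epsilon(T/t)^{3/4}.$$

Its last term is at least $t^{-1/2}$, so $a_t\ge\epsilon$.

The difference $r(f(x)+\xi_t)-r(f^*+\xi_t)$ lies in $[0,L\Delta(x)]$, and it is at least $\ell\Delta(x)$ when $\xi_t\le0$. By alignment,

$$\tfrac\ell2u(x)-2B_t\le\mathbb E_t\big[h_t(f(x)+\xi_t)-h_t(f^*+\xi_t)\big]\le Lu(x)+2B_t.$$

Comparing $\alpha_t(x_t)$ with $\alpha_t(x)$ now gives

$$\beta_tI_t(x)+\tfrac\ell2u(x_t)\le a_t+Lu(x)\qquad(x\in\mathcal X). \tag{8}$$

**Lemma A.3 (Curiosity controls variance).** *If $\tau_i\ge a_t$ and $x\in K_i$, then $\sigma_{t-1}(x)\le C\delta_i\tau_i$.*

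*Proof.* Condition on $\mathcal D_{t-1}$. Let $X=f^\circ(x)$, and choose $Q\in\mathcal Q_{j_i}$ containing $x$. On the event $A=\{Q\in\mathcal S_i\}$, put

$$\hat X=\tilde f_Q(x)-P_Q\mu(x)=P_Qf^\circ(x)+U_Q(x).$$

Lemma A.1 and the bound on $U_Q$ give $\mathbb E_t[|X-\hat X|\mathbf 1_A]\le C\delta_i\tau_i$.

The variable $\zeta=\mathbf 1_A\operatorname{sgn}\hat X$ is a function of $s_i$, and $X\zeta\ge(|X|-2|X-\hat X|)\mathbf 1_A$. The event $A$ has probability at least $1/2$, while $\{|X|\le\sigma_{t-1}(x)/4\}$ has probability at most $1/4$. Hence

$$\mathbb E_t\big|\mathbb E_t[X\mid s_i]\big|\ge\mathbb E_t[X\zeta]\ge\sigma_{t-1}(x)/16-C\delta_i\tau_i.$$

We convert this into information as in Russo and Van Roy (2014). A law with mean $b$ has relative entropy at least $b^2/(2v)$ with respect to $\mathcal N(0,v)$. The variable $X+\xi_t$ is centered Gaussian with variance at most $1+\sigma^2$. Since $\iota$ is independent,

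$$I_t(x)\ge w_i\,I(s_i;X+\xi_t)\ge\frac{w_i}{2(1+\sigma^2)}\,\mathbb E_t\big[\mathbb E_t[X\mid s_i]^2\big].$$

Therefore $\sigma_{t-1}(x)\le C\delta_i\tau_i+C\sqrt{I_t(x)/w_i}$.

By (8), $I_t(x)\le C\tau_i/\sqrt t$. The condition $\tau_i\ge a_t$ implies $\sqrt{T/t}\le2^{2i/3}$. Thus

$$I_t(x)/w_i\le C\tau_i^2\,2^{-3i/4}\sqrt{T/t}\le C\tau_i^2\,2^{-i/12}\le C\delta_i^2\tau_i^2.\qquad∎$$

**Lemma A.4 (Posterior gaps track true gaps).** *There is a random variable $G\ge u_*$ with $\mathbb EG\le C\,\mathbb Ea_t$ such that, everywhere on $\mathcal X$,*

$$|f^\circ|\le u/4+G,\qquad|\Delta-u|\le u/4+G.$$

*Proof.* Let $V=\sup_{\mathcal X}(|f^\circ|-u/4)_+$. Let $i_0$ be the least $i$ with $\tau_i\ge a_t$, so that $\tau_{i_0}\le2a_t$. For each $Q\in\mathcal Q_{j_i}$ meeting $K_i$, put $Z_{i,Q}=\sup_{K_i\cap Q}|f^\circ|$. The sets $K_i$ exhaust $\mathcal X$, and $u>\tau_i/4$ outside $K_{i-1}$. Hence

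$$V\le\frac{a_t}8+\sum_{i\ge i_0}\sum_Q\big(Z_{i,Q}-\tau_i/16\big)_+. \tag{9}$$

Fix $i\ge i_0$ and $Q$. Take a basis of the polynomials of degree at most $n$ restricted to $K_i\cap Q$. Choose points $z_1,\dots,z_{m'}$ in that set, with $m'\le m$, that maximize the absolute determinant of the evaluation matrix. This is a barycentric spanner (Awerbuch and Kleinberg, 2008). By Cramer's rule, every such polynomial $g$ satisfies $\sup_{K_i\cap Q}|g|\le\sum_b|g(z_b)|$. Applying this to $P_Qf^\circ$ gives

$$Z_{i,Q}\le\sum_b|f^\circ(z_b)|+(m+1)\sup_Q|f^\circ-P_Qf^\circ|.$$

Lemmas A.1 and A.3 yield $\mathbb E_tZ_{i,Q}\le C\delta_i\tau_i$. By Borell–TIS and Lemma A.3, $\mathbb E_tZ_{i,Q}^q\le C(\delta_i\tau_i)^q$ for $q=2/\kappa$. Since $(z-b)_+\le z^q/b^{q-1}$ for $z\ge0$ and $b>0$,

$$\mathbb E_t(Z_{i,Q}-\tau_i/16)_+\le C\delta_i^q\tau_i=C2^{-i}\epsilon.$$

At most $2\mathbb E_t|\mathcal S_i|$ cells meet $K_i$. So (7) and (9) give $\mathbb EV\le\mathbb Ea_t/8+C\epsilon\le C\,\mathbb Ea_t$.

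Next, $f=\mathbb E_tf^*-u+f^\circ$ on $\mathcal X$. Maximizing over $\mathcal X$ gives

$$-\tfrac54u_*-V\le f^*-\mathbb E_tf^*\le V-\tfrac34u_*.$$

Applying $\mathbb E_t$ to the right inequality shows that $u_*\le\frac43\mathbb E_tV$. Finally, $\Delta-u=f^*-\mathbb E_tf^*-f^\circ$. So $G=2V+\frac54u_*$ has all the stated properties. ∎

Let $\mathcal I_t=I(s;f\mid\mathcal D_t)$ denote the conditional mutual information, averaged over the data.

**Lemma A.5 (Remaining information).** $\mathcal I_{t-1}\le C\log(e+\sqrt T\,\mathbb Ea_t)$.

*Proof.* Fix $i$, and put $\Lambda=2(1+G/\epsilon)$. By Lemma A.4, on $\mathcal X$,

$$\Lambda^{-1}\le\frac{\Delta+\tau_i}{u+\tau_i}\le\Lambda,\qquad|f^\circ|\le\Lambda(u+\tau_i). \tag{10}$$

For $Q\in\mathcal Q_{j_i}$, put $\omega_Q=(1+\min_{Q\cap\mathcal X}u/\tau_i)^{-p}$, and define

$$\Gamma=1+\sum_Q\omega_Q\Big(1+\tau_i^{-1}\sup_Q|f^\circ-P_Qf^\circ|\Big).$$

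Since $\min_{Q\cap\mathcal X}u\ge\mathbb E_t\Delta(Q)$, Jensen's inequality gives $\omega_Q\le\mathbb E_t(1+\Delta(Q)/\tau_i)^{-p}$. Lemma A.1 and (7) then give $\mathbb E\Gamma\le C2^{i/8}$.

For any $\mathcal D_{t-1}$-measurable measure $\pi$ of mass at most one, nonnegativity of relative entropy gives

$$I(s_i;f\mid\mathcal D_{t-1})\le\mathbb E\log\frac{d\mathbb P_{s_i\mid f}}{d\pi}(s_i).$$

We construct $\pi$ in two steps.

- A nonempty set $\mathcal S$ of cells receives mass $\prod_{Q\in\mathcal S}\pi_Q$, where $\pi_Q=\omega_Q/(2\sum_{Q'}\omega_{Q'})$. The total mass is at most $e^{1/2}-1<1$.
- Given $\mathcal S$, the polynomials are independent, with laws $\sum_{b\ge1}2^{-b}\operatorname{Unif}(P_Q\mu+2^b\mathcal B_Q)$. Here $\mathcal B_Q=\{g\in\mathcal P_Q:|g|\le u+\tau_i\text{ on }Q\cap\mathcal X\}$.

Put $A=3(2\Lambda)^p\Gamma$, and let $Q\in\mathcal S_i$. By (10), $\omega_Q\ge(2\Lambda)^{-p}$. Consequently $\pi_Q\ge1/A$ and, on $Q\cap\mathcal X$,

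$$|\tilde f_Q-P_Q\mu|\le|f^\circ|+|f^\circ-P_Qf^\circ|+|U_Q|\le A(u+\tau_i).$$

Using the mixture component with $A\le2^b<2A$, the reference density at $\tilde f_Q$ is at least $(2A)^{-m-1}/\operatorname{vol}\mathcal B_Q$.

By (10), the body from which $U_Q$ is drawn contains $(\delta_i/\Lambda)\mathcal B_Q$. So the true density is at most $(\Lambda/\delta_i)^m/\operatorname{vol}\mathcal B_Q$. The volumes cancel, and

$$\log\frac{d\mathbb P_{s_i\mid f}}{d\pi}(s_i)\le C|\mathcal S_i|\,(1+i+\log\Lambda+\log\Gamma).$$

Apply Cauchy–Schwarz, (7), and the concavity of $z\mapsto\log^2(e+z)$ on $[0,\infty)$. This gives

$$I(s_i;f\mid\mathcal D_{t-1})\le C2^{i/8}\big(1+i+\log(e+\sqrt T\,\mathbb Ea_t)\big).$$

Finally, $\mathcal I_{t-1}=\sum_iw_iI(s_i;f\mid\mathcal D_{t-1})$ and $w_i\le2^{-i/4}$, so the sum converges. ∎

### A.3 Summing over rounds

*Proof of Theorem 6.1.* Write $\bar a_t=\mathbb Ea_t$. The parameter $s$ is independent of the data given $f$, and $\mathcal I_0<\infty$ by Lemma A.5. The chain rule therefore gives $\mathbb EI_t(x_t)=\mathcal I_{t-1}-\mathcal I_t$. Summing by parts with $\beta_0=0$ and using Lemma A.5,

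$$\sum_{t\le T}\beta_t\,\mathbb EI_t(x_t)\le\sum_{t\le T}(\beta_t-\beta_{t-1})\mathcal I_{t-1}\le C_1\sum_{t\le T}\frac{\log(e+\sqrt T\bar a_t)}{\sqrt t}$$

for a constant $C_1$. For any $K>0$, we have $e+\sqrt T\bar a_t\le(e+K\sqrt{T/t})(1+\sqrt t\,\bar a_t/K)$. Hence

$$\frac{\log(e+\sqrt T\bar a_t)}{\sqrt t}\le\frac{\log(e+K\sqrt{T/t})}{\sqrt t}+\frac{\bar a_t}K.$$

Take $K=2C_1$. The first terms on the right sum to at most $\sqrt T\int_0^1z^{-1/2}\log(e+Kz^{-1/2})\,dz\le C\sqrt T$. Also $\sum_{t\le T}\epsilon(T/t)^{3/4}\le4\sqrt T$. By the definition of $a_t$,

$$\sum_{t\le T}\bar a_t\le C\sqrt T+4\sum_{t\le T}B_t+\frac12\sum_{t\le T}\bar a_t.$$

The sum is finite, so

$$\sum_{t\le T}\bar a_t\le C\sqrt T+8\sum_{t\le T}B_t. \tag{11}$$

Apply (8) at a minimizer of $u$. With Lemma A.4, this gives $\mathbb E\Delta(x_t)\le C\bar a_t$. Since $r(f(x_t))\le L\Delta(x_t)$, the theorem follows from (11). ∎

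*Proof of Theorem 5.1.* Choose $t\le T$ minimizing $\bar a_t$. By (11), $\bar a_t\le C(T^{-1/2}+T^{-1}\sum_{t'}B_{t'})$. Lemma A.4 at this round gives

$$|\mu_T-\mu_{t-1}|\le u/4+\mathbb E[G\mid\mathcal D_T],\qquad u\le\tfrac43(\Delta+G).$$

Therefore, on $\mathcal X$,

$$|f-\mu_T|\le\tfrac12u+G+\mathbb E[G\mid\mathcal D_T]\le\tfrac23\Delta+\tfrac53G+\mathbb E[G\mid\mathcal D_T].$$

This bounds the first term of the theorem by $C\bar a_t$. For the second, $\mu_T(\hat x_T)\ge\mu_T(x_t)$ implies $\mathbb E\Delta(\hat x_T)\le\mathbb E\Delta(x_t)\le C\bar a_t$. ∎

## Appendix B. Proof of Theorem 6.2

In this appendix $\mathcal X=[0,1]^d$, and $\mathcal D_T$ includes the policy's random seed. Let $J$ be the least $j\ge0$ with $\eta_j\le T^{-1/2}$. We reset the notation to

$$\epsilon=\eta_J,\qquad h=2^{-J},\qquad u(x)=\mathbb E[\Delta(x)\mid\mathcal D_T].$$

Then $2^{-\nu}T^{-1/2}\le\epsilon\le T^{-1/2}$.

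**Lemma B.1 (Regularity at a near-optimal point).** *Let $\hat x$ be any random point of $\mathcal X$ with $\mathbb E\Delta(\hat x)\le\epsilon$. For $j\le J$, $l\ge j$ and $|a|\le3$,*

$$\mathbb E\sup_{|x-\hat x|\le2^{-j}}|\partial^af_l(x)|\le C\,2^{l(|a|-\nu)}\,2^{(l-j)\nu/2}.$$

*Proof.* For $Q\in\mathcal Q_j$, put $\omega_Q=(1+\Delta(Q)/\eta_j)^{-p}$. Let $W=W_{l,b}(x)$ with $|b|\le d+3$. Because the layers are independent,

$$|\operatorname{Cov}(W,f(z))|=|\operatorname{Cov}(W,f_l(z))|\le C\eta_l\le C\eta_j\qquad\text{for all }z.$$

A shift of $f$ of this size changes $\omega_Q$ by at most a constant factor. The Cameron–Martin formula gives $\mathbb E[\omega_Qe^{\pm W}]\le C\,\mathbb E\omega_Q$, and hence $\mathbb E[\omega_Q|W|^{2p}]\le C\,\mathbb E\omega_Q$.

By (5) and (6), the variable $Y=\sum_Q\omega_Q\sup_{Q^+}|W_{l,a}|^{2p}$ satisfies $\mathbb EY\le C2^{(l-j)d}$. For a cell $Q$ containing $\hat x$,

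$$\sup_{Q^+}|W_{l,a}|\le Y^{1/(2p)}\,(1+\Delta(\hat x)/\eta_j)^{1/2}.$$

By Cauchy–Schwarz and Jensen's inequality, the right side has expectation at most $C2^{(l-j)d/(2p)}$. Since $d/p<\nu$, the claim follows. ∎

**Lemma B.2 (An undetected perturbation forces regret).** *Fix a realization of $\mathcal D_T$ with $\sum_tu(x_t)\le T\epsilon$. Suppose that $x,x'\in\mathcal X$ and $\phi\in\mathcal H$ satisfy*

$$u(x')\le C\epsilon,\qquad|\phi(x')-\phi(x)|\ge c\epsilon,\qquad\|\phi\|_k\le C,\qquad\phi^2\le C\epsilon(u+\epsilon)\text{ on }\mathcal X. \tag{12}$$

*Then $u(x)\ge c'\epsilon$, where $c'>0$ depends only on $c$, $C$ and $\sigma$.*

*Proof.* The posterior variance of $D=f(x')-f(x)$ is

$$v^2=\min_{b\in\mathbb R^T}\big(\|g_b\|_k^2+\sigma^2|b|^2\big),\qquad g_b=k(\cdot-x')-k(\cdot-x)-\sum_tb_tk(\cdot-x_t).$$

We have $\phi(x')-\phi(x)=\langle\phi,g_b\rangle_k+\sum_tb_t\phi(x_t)$. By Cauchy–Schwarz,

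$$c^2\epsilon^2\le v^2\Big(\|\phi\|_k^2+\sigma^{-2}\sum_t\phi(x_t)^2\Big).$$

Here $\sum_t\phi(x_t)^2\le2CT\epsilon^2\le2C$. So $v$ is at least a constant multiple of $\epsilon$.

The posterior mean of $D$ is $u(x)-u(x')\ge-C\epsilon$. The expected positive part of a Gaussian increases with its mean and with its variance. Thus $u(x)\ge\mathbb E[D_+\mid\mathcal D_T]\ge c'\epsilon$. ∎

The next lemma uses a standard tilting argument.

**Lemma B.3 (Quadratic growth).** *Almost surely there is a finite $A_f$ such that $|x-x'|^2\le A_f(\Delta(x)+\Delta(x'))$ for all $x,x'\in\mathcal X$.*

*Proof.* The function $e^{-\vartheta|x|^2}$ and its products with the $d$ coordinates belong to $\mathcal H$. Let $\Phi=(\varphi_0,\dots,\varphi_d)$ be an orthonormal basis of their span. Each coordinate is a ratio of two functions in this span, with denominator bounded below on $\mathcal X$. So $|x-x'|\le C|\Phi(x)-\Phi(x')|$ on $\mathcal X$.

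Write $f=g+\theta\cdot\Phi$, where $\theta$ is a standard Gaussian vector independent of $g$. For fixed $g$, the function $F(\theta)=\max_{\mathcal X}(g+\theta\cdot\Phi)$ is convex and Lipschitz. By Alexandrov's theorem, a finite convex function has a second-order Taylor expansion almost everywhere.

At such a $\theta$, we have $\nabla F(\theta)=\Phi(x^*)$ for a maximizer $x^*$. Since $F$ is Lipschitz, some finite $A>0$ satisfies

$$F(\theta+b)\le F(\theta)+b\cdot\Phi(x^*)+A|b|^2\qquad\text{for all }b.$$

Also $F(\theta+b)\ge f(x)+b\cdot\Phi(x)$. Optimizing over $b$ gives $\Delta(x)\ge|\Phi(x)-\Phi(x^*)|^2/(4A)$. The triangle inequality finishes the proof. ∎

*Proof of Theorem 6.2.* Since $\mathbb E\Delta(x_1)=\mathbb Ef^*>0$, we may assume that $T$ is large.

Let $p_0$ be the probability that $\Delta\ge1$ everywhere outside $[\frac14,\frac34]^d$. The support of the law of $f$ in $C(\mathcal X)$ contains $\mathcal H$. In particular, it contains large multiples of $k$ centered at the midpoint of the cube. Hence $p_0>0$.

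If the expected regret exceeds $p_0T\epsilon/4$, we are done. Assume it does not. Let $\hat x$ minimize $u$ among $x_1,\dots,x_T$. The expected regret equals $\mathbb E\sum_tu(x_t)$, so $\mathbb E\Delta(\hat x)\le p_0\epsilon/4$. Two applications of Markov's inequality show that

$$\mathcal E=\Big\{\hat x\in[\tfrac14,\tfrac34]^d,\ \sum_tu(x_t)\le T\epsilon\Big\}$$

has probability at least $p_0/2$. On $\mathcal E$ we have $u(\hat x)\le\epsilon$.

We will verify (12) with $x=\hat x$ on $\mathcal E$, outside an event of probability at most $p_0/4$. Lemma B.2 then gives

$$\mathbb E\sum_t\Delta(x_t)\ge T\,\mathbb Eu(\hat x)\ge c'p_0T\epsilon/4,$$

which proves the theorem.

**Case 1: $\nu>2$, including the SE kernel.** Let $A_f$ be the least constant in Lemma B.3, and choose $A_0$ with $\mathbb P(A_f>A_0)\le p_0/16$. By Markov's inequality and Lemma A.1, outside an event of probability $p_0/4$,

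$$\mathbb P(A_f\le A_0\mid\mathcal D_T)\ge\tfrac12,\qquad\mathbb E\big[\sup_{\mathcal X}\|\nabla^2f\|\,\big|\,\mathcal D_T\big]\le C.$$

The first bound gives $|x-\hat x|^2\le2A_0(u(x)+u(\hat x))$ for all $x\in\mathcal X$. With $v=(\sqrt\epsilon,0,\dots,0)$, the second gives

$$u(\hat x+v)+u(\hat x-v)\le2u(\hat x)+C\epsilon\le C\epsilon.$$

Take $x'=\hat x+v$ and $\phi=\sqrt\epsilon\,\partial_1k(\cdot-\hat x)$. We have $\partial_1k\in\mathcal H$, $k\in C^2$, $\partial_1k(0)=0$ and $\partial_1^2k(0)<0$. Hence $|\phi(x)|\le C\sqrt\epsilon\,|x-\hat x|$, and $|\phi(x')|\ge c\epsilon$ for large $T$. All four conditions in (12) follow.

**Case 2: $\nu\le2$.** We first approximate $u$ by a quadratic near $\hat x$. Let $P$ be the second-order Taylor polynomial of $\sum_{l\le J}f_l$ at $\hat x$. For $j\le J$, split $f-P$ into three parts: the Taylor remainders of the layers $l\le j$, the layers $l>j$ themselves, and minus the Taylor polynomials of the layers $j<l\le J$. Lemma B.1 gives

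$$\begin{aligned}\mathbb E\sup_{|x-\hat x|\le2^{-j}}|f-P|&\le C\sum_{l\le j}2^{-3j}2^{l(3-\nu)}+C\sum_{l>j}2^{-l\nu}2^{(l-j)\nu/2}+C\sum_{j<l\le J}4^{-j}2^{l(2-\nu)}\\&\le C\epsilon\,4^{J-j}(1+J-j).\end{aligned}$$

Summing over dyadic annuli,

$$\mathbb E\sup_{|z|\le2^J}\frac{|(f-P)(\hat x+hz)|}{\epsilon(1+|z|^{5/2})}\le C.$$

For $\hat x+hz\in\mathcal X$, put $U(z)=u(\hat x+hz)/\epsilon\ge0$. Define the quadratic

$$\Psi(z)=\epsilon^{-1}\mathbb E[f^*-P(\hat x+hz)\mid\mathcal D_T]=\Psi(0)+g\cdot z+z^\top Hz,$$

with $H$ symmetric. Lemma B.1 also gives $\mathbb E\|H\|\le C\sum_{l\le J}2^{(l-J)(2-\nu)}$. By Markov's inequality there is a constant $K$ such that, outside an event of probability $p_0/4$,

$$|U(z)-\Psi(z)|\le K(1+|z|^{5/2})\quad(|z|\le2^J),\qquad\|H\|\le\begin{cases}K,&\nu<2,\\K(J+1),&\nu=2.\end{cases} \tag{13}$$

On $\mathcal E$, the function $U$ is defined on the unit ball, and $|\Psi(0)|\le K+1$.

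Let $\lambda$ be the smallest eigenvalue of $H$, with unit eigenvector $w$. Fix a constant $\lambda_0\ge\max\{1,K\}$ with $\lambda_0^{3/4}\ge4\sqrt2K$. Put $b=1$ if $\lambda\le\lambda_0$, and $b=\sqrt\lambda$ otherwise. The second alternative occurs only when $\nu=2$. For large $T$, (13) ensures $2b\le2^J$.

Fix a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\psi(z)=(w\cdot z)\chi(|z|)$, and take

$$x'=\hat x+\frac hb\,w,\qquad\phi(x)=(hb)^\nu\,\psi\Big(\frac{x-\hat x}{hb}\Big).$$

By (4), $\|\phi\|_k\le C$. In both alternatives, $\phi(\hat x)=0$ and $\phi(x')=(hb)^\nu/b^2=\epsilon$. By (13),

$$U(w/b)+U(-w/b)\le2\Psi(0)+2\lambda/b^2+4K\le C,$$

so $u(x')\le C\epsilon$. Only the last condition in (12) remains. If $b=1$, it follows from $|\phi|\le2\epsilon$.

Suppose instead that $\lambda>\lambda_0$, so $\nu=2$. Any $z$ with $z^\top Hz=1$ has $|z|\le1$. For such $z$, (13) and $U(\pm z)\ge0$ give $|g\cdot z|\le3K+2$. By homogeneity, $|g\cdot z|\le C(z^\top Hz)^{1/2}$ for all $z$. Hence $\Psi(z)\ge\lambda|z|^2/2-C$.

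For $|z|\le2b$, we have $K|z|^{5/2}\le\sqrt2K\lambda^{1/4}|z|^2\le\lambda|z|^2/4$. So $U(z)\ge\lambda|z|^2/4-C$ in this range. The function $z\mapsto\phi(\hat x+hz)$ vanishes outside this range, and inside it

$$\phi(\hat x+hz)^2\le\epsilon^2\lambda|z|^2\le C\epsilon^2(U(z)+1).$$

This is the last condition in (12). ∎
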